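# EXPONENTIALLY MANY OBJECTIVE-INDEPENDENT SMOOTH PENALTIES ARE NEEDED FOR STRONG SECOND-ORDER STATIONARITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local minimizers of penalty or barrier subproblems may converge to a point where the Lagrangian has negative curvature on the critical cone. We show that this defect is shared by all smooth or inexact penalty functions chosen independently of the Hessian of the objective. Consider a KKT point in $\mathbb R^n$, with $n$ large, linearly independent active gradients, and at least $n/2$ weakly active constraints. In normalized coordinates, we construct a random quadratic objective whose Lagrangian Hessian has norm at most one and curvature at most $-\gamma$ in a critical direction. Take any fixed sequence of penalty functions that epi-converges to the indicator of the feasible set and is twice differentiable or inexact at the point. Then each late subproblem has, with probability at least $1-e^{-cn}$, a strict local minimizer at a vanishing distance from that point. Here $c,\gamma>0$ are absolute constants, and no convexity, separability or complexity-theoretic assumption is made. Conversely, for quadratic programs over $\mathbb R^n_+$, every common limit of $2^n$ explicit barriers satisfies the strong second-order condition. The least number of smooth penalizations with this property is therefore $2^{\Theta(n)}$.

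**Keywords:** nonlinear optimization, second-order optimality conditions, penalty methods, barrier methods, lower bounds

**Mathematics Subject Classification:** *90C20, 90C26, 90C30, 90C46*

## 1 Introduction

Penalty and barrier methods replace a constrained problem by a sequence of easier ones, and they accept any local minimizer of the current subproblem. What such a method can guarantee is thus decided by the limits of these local minimizers. Under suitable constraint qualifications, standard methods give the weak second-order condition, which concerns only the largest subspace contained in the critical cone; see [3] for a recent result. One would prefer the strong condition, which concerns the whole cone and characterizes the local minimizers of a quadratic program [9].

Gould and Toint [13] showed that the logarithmic barrier does not deliver the strong condition, and Andreani and Secchin [4] did the same for an augmented Lagrangian. Fischer, Haeser and Silveira [11] took these examples as advice against penalizing inequalities. They obtained the strong condition by penalizing only equalities, under a constant rank assumption that involves the objective. Their sequential optimality conditions were developed further in [15]. Each of the two counterexamples concerns one particular method. They leave open whether some other penalty function would succeed, and whether a false limit could be exposed by drawing the function at random or by trying several.

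In this paper we show that, for smooth or inexact penalty functions, exponentially many attempts are needed. We work at a KKT point in $\mathbb R^n$, $n$ large, with linearly independent active gradients and at least $n/2$ weakly active constraints. We construct one distribution of quadratic objectives that violate the strong condition there by a fixed margin. Every such penalization is deceived by all but a fraction $e^{-cn}$ of them (Theorem 4.1). Hence a single objective deceives any given collection of fewer than $e^{cn}$ penalizations. The penalty functions may be interior or exterior, nonconvex and nonseparable. The scheme of [11] is included whenever some equality multiplier is nonzero. For quadratic programs over $\mathbb R^n_+$ we also prove that $2^n$ barriers suffice (Theorem 5.1).

The known NP-hardness results [1, 17] are of a different nature. They concern running time, whereas we limit neither the cost of a penalty function nor the number of iterations. We know of no earlier unconditional bound of this kind. Methods that solve nonconvex models globally, such as those in [7, 18], are outside our setting.

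The lower bound has three limitations. First, the penalty functions must be fixed without knowledge of the Hessian of the objective, apart from a choice within a given collection. Multiplier estimates computed from earlier iterates are therefore not covered. Second, we prove that misleading local minimizers exist, not that a particular solver returns them. Third, our constants are very small, so the result is asymptotic in $n$.

Section 2 defines penalizations and their limits. Section 3 constructs the random quadratic forms and contains the main argument. Section 4 derives the lower bound, and Section 5 gives the upper bound.

We write $H[x]:=x^\top Hx$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The function $\iota_\Omega$ equals $0$ on $\Omega$ and $+\infty$ elsewhere.

## 2 On Penalizations and Their Limits

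We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$. Let $\Omega$ be its feasible set, $A(x)$ the set of inequalities active at $x$, and $L:=f+\lambda^\top h+\mu^\top g$ its Lagrangian. At a KKT point $(\bar x,\lambda,\mu)$, the critical cone is

$$C(\bar x):=\{d\mid \nabla f(\bar x)^\top d\le0,\ \nabla h(\bar x)^\top d=0,\ \nabla g_j(\bar x)^\top d\le 0\text{ for }j\in A(\bar x)\},$$

and the *strong second-order condition* reads

$$d^\top\nabla^2_{xx}L(\bar x,\lambda,\mu)\,d\ge0\quad\text{for all }d\in C(\bar x). \tag{2.1}$$

It holds at local minimizers under the linear independence constraint qualification (LICQ), and even under the constant rank condition [2]. A constraint $j\in A(\bar x)$ is *weakly active* if $\mu_j=0$.

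**Definition 2.1.** A *penalization* of $\Omega$ is a sequence of lower semicontinuous functions $P_k:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that epi-converges to $\iota_\Omega$. That is:

a) $\liminf_{k\in K}P_k(x^k)\ge\iota_\Omega(x)$ whenever $x^k\to x$ along an infinite index set $K$;

b) every $x\in\Omega$ is the limit of a sequence $y^k$ with $P_k(y^k)\to0$.

It is *smooth* if each $P_k$ is twice differentiable at every point where it is finite.

A local minimizer $x$ of a function $\Psi$ has *quadratic growth* if $\Psi(x)$ is finite and $\Psi(y)\ge\Psi(x)+\kappa\|y-x\|^2$ for some $\kappa>0$ and all $y$ near $x$. For smooth $\Psi$ this means zero gradient and positive definite Hessian.

**Definition 2.2.** A point $\bar x$ is a *limit* of $\{P_k\}$ for $f$ if, along an infinite index set, the functions $f+P_k$ have local minimizers with quadratic growth that converge to $\bar x$. The limit is *false* unless it is a KKT point satisfying (2.1).

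The lower bound will be proved at any point of the following type.

**Assumption 2.1.** The triple $(\bar x,\lambda,\mu)$ is a KKT point of (NLP), LICQ holds at $\bar x$, and at least $n/2$ constraints are weakly active.

Under this assumption we always use normalized coordinates. After an affine change of variables, $\bar x=0$ and the gradients of the equality and active inequality constraints are $-e_1,-e_2,\dots$, with the weakly active ones listed first. For a symmetric matrix $H$ we define the quadratic objective

$$f_H(x):=\nabla f(0)^\top x+\tfrac12\Big(H-\sum_i\lambda_i\nabla^2h_i(0)-\sum_j\mu_j\nabla^2g_j(0)\Big)[x].$$

If $f$ is replaced by $f_H$, then $(0,\lambda,\mu)$ remains a KKT point with the same critical cone, and the Hessian of the Lagrangian becomes $H$. The basic case is $\Omega=\mathbb R^n_+$ and $f_H=\frac12H[\cdot]$.

**Assumption 2.2.** For every large $k$, at least one of the following holds:

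a) $P_k$ is twice differentiable at $\bar x$;

b) $P_k$ is *inexact* at $\bar x$, that is, there is no $M$ for which $\bar x$ is a local minimizer, with finite value, of $f+P_k+M\|\cdot-\bar x\|^2$.

Item b) depends on $f$ only through $\nabla f(\bar x)$. Assumption 2.2 holds for every smooth penalization and for every barrier with $P_k(\bar x)=+\infty$. Under LICQ, uniqueness of the multipliers shows that it also holds in the following cases, where $\rho_k\to\infty$:

- the quadratic penalty $\frac{\rho_k}2(\|h\|^2+\|\max\{0,g\}\|^2)$, if $(\lambda,\mu)\ne0$;
- the Powell–Hestenes–Rockafellar augmented Lagrangian with prescribed bounded multiplier estimates, if these differ from the exact multipliers on the equality or active constraints;
- the function $\frac{\rho_k}2\|h\|^2+\iota_{\{g\le0\}}$ of [11, Algorithm 1], if $\lambda\ne0$.

## 3 A Random Family of Quadratic Forms

We first build a random form $Q_w$ that is positive on the orthant but nearly vanishes at exponentially many unit vectors $d_a$. We then lower it along one randomly chosen $d_a$. A minimizer of the penalized problem survives this change unless the penalty function offers a passage of nearly minimal value into a thin cone around $d_a$. If there were passages for many $a$, almost every small random change of $w$ would decrease the minimal value. By symmetry, this is possible only for very few $w$.

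This argument is related to the isolation lemma [16] and to the use of correlated Gaussian copies in [8]. Lemma 3.2 combines the restricted isometry estimate of [6] with the block-density argument of [12]. We need three standard facts; see [5, Theorems 5.6 and 13.4] and [10, Theorem II.13].

**Proposition 3.1.** *Let $w$ be a standard Gaussian vector and let $u>0$.*

*a) If $\psi$ is $M$-Lipschitz, then $\Pr[\psi(w)\ge \mathbb E\psi(w)+u]\le e^{-u^2/(2M^2)}$.*

*b) If $v_1,\dots,v_s$ have pairwise distances at least $\delta$, then $\mathbb E\max_i\langle w,v_i\rangle\ge c_0\delta\sqrt{\log s}$, where $c_0>0$ is absolute.*

*c) For an $r\times s$ standard Gaussian matrix with $s\le r$, each of the events $\sigma_{\max}\ge\sqrt r+\sqrt s+u$ and $\sigma_{\min}\le\sqrt r-\sqrt s-u$ has probability at most $e^{-u^2/2}$.*

Throughout this section, $\beta>0$ is a sufficiently small absolute constant and $n$ is large in terms of $\beta$. Constants hidden in $O(\cdot)$ depend on neither. A probability is *negligible* if it is at most $e^{-c'n}$, with $c'>0$ depending only on $\beta$. We set

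$$t:=\beta^6,\quad \tau:=\beta^{24},\quad R:=\tau^{-1/2},\quad \eta:=\tau^5,\quad \ell:=\lceil\beta^2n\rceil,\quad n_1:=\lceil\beta n\rceil .$$

Given $N\le n/128$, we write $x=(x',x'')$, where $x'$ consists of the first $64N$ coordinates. These are arranged in $N$ *blocks* $(x_{j1},\dots,x_{j,64})$. For a *word* $a\in\{1,\dots,64\}^N$, let $d_a$ be the unit vector with entries $N^{-1/2}$ at the positions $(j,a_j)$ and zeros elsewhere. The *density* of a subset of a finite set $Z$ is its cardinality divided by $|Z|$.

**Lemma 3.2.** *There are an integer $N\in[n/300,n/128]$, a nonempty set $Z\subseteq\{1,\dots,64\}^N$, a matrix $\Phi\in\mathbb R^{n_1\times64N}$ and a vector $b$ with the following properties.*

*a) $\|\Phi\|\le3$, and $\|\Phi\zeta\|\ge\beta\|\zeta\|$ whenever $\zeta$ is supported in at most $2\ell$ blocks.*

*b) $\|\Phi d_a'-b\|\le\eta$ for all $a\in Z$.*

*c) The words of $Z$ with prescribed letters in $s$ given blocks have density at most $32^{-s}$.*

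*Proof.* Start with $N_0:=\lfloor n/128\rfloor$ blocks and an $n_1\times64N_0$ matrix $\Phi_0$ with independent centered Gaussian entries of variance $1/n$. By Proposition 3.1c), $\|\Phi_0\|\le3$ except with negligible probability. Since $128\ell\le n_1/16$, the columns of $2\ell$ given blocks have least singular value at least $\sqrt\beta/2\ge\beta$, except with probability $e^{-n_1/32}$. There are at most $\beta^{-4\ell}$ choices of these blocks, and $\beta^{-4\ell}e^{-n_1/32}$ is negligible. So we can fix a matrix $\Phi_0$ satisfying a).

The vectors $\Phi_0d_a'$ lie in a ball of radius $3$ in $\mathbb R^{n_1}$, which is covered by at most $(13/\eta)^{n_1}$ balls of radius $\eta/2$. This number is at most $2^{N_0/2}$, because $\beta\log(13/\eta)\to0$ as $\beta\to0$. Hence one small ball contains the images of a set $Z_0$ of at least $2^{-N_0/2}64^{N_0}$ words.

Choose a set $I_0$ of blocks and a string $\alpha$ of letters that maximize $32^{|I_0|}\,|\{a\in Z_0\mid a_{I_0}=\alpha\}|$. Comparison with $I_0=\emptyset$ gives $32^{|I_0|}64^{N_0-|I_0|}\ge|Z_0|$, so $|I_0|\le N_0/2$. Keep the words with $a_{I_0}=\alpha$, and delete the blocks $I_0$ from them and from $\Phi_0$. This defines $N\ge N_0/2$, $Z$ and $\Phi$. Item a) is inherited, and c) follows from maximality. The deletion translates the small ball and enlarges it by the factor $\sqrt{N_0/N}\le2$, which gives b). □

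We use item c) in the following way. Suppose that $2\ell$ blocks are given, each with a list of at most two letters. Then the words that have a listed letter in at least $\ell$ of these blocks have density at most

$$\binom{2\ell}{\ell}2^\ell\,32^{-\ell}\le4^{-\ell}. \tag{3.1}$$

In particular, this bound applies to the words that differ from a given word in fewer than $\ell$ blocks.

Put $s_j(x):=\sum_\alpha x_{j\alpha}$ and $\sigma(x):=N^{-1/2}\sum_js_j(x)$. Then $\sigma(d_a)=1$ and $|\sigma(x)|\le8\|x\|$. Define

$$Bx:=\Big(x'',\ \big(s_j(x)-N^{-1/2}\sigma(x)\big)_{j=1}^N,\ \Phi x'-\sigma(x)b\Big).$$

This matrix has at most $n$ rows, and we add zero rows to make it square. Since $\|b\|\le4$, we have

$$\|B\|=O(1)\quad\text{and}\quad\|Bd_a\|\le\eta\ \text{ for all }a\in Z. \tag{3.2}$$

Let $\mathcal E$ be the set of pairs $(j,\{\alpha,\alpha'\})$ formed by a block and two distinct letters, so that $|\mathcal E|=2016N\le16n$. Let $\mathbb G:=\mathbb R^{n\times n}\times\mathbb R^{\mathcal E}$, with the entrywise inner product. For $a\in Z$ and a unit vector $\xi\perp d_a$, define

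$$V(a,\xi):=\big((B\xi)d_a^\top,\ v\big)\in\mathbb G .$$

Here $v$ has the entry $\xi_{j\alpha}$ at $(j,\{a_j,\alpha\})$ for each $j$ and $\alpha\ne a_j$, and all its other entries vanish. The length of $V(a,\xi)$ is $O(1)$.

**Lemma 3.3.** *Let $Y\subseteq Z$ have density at least $2^{-\ell}$, and let a unit vector $\xi_a\perp d_a$ be given for each $a\in Y$. If $\tilde w$ is standard Gaussian in $\mathbb G$, then, except with negligible probability,*

$$\min_{a\in Y}\langle\tilde w,V(a,\xi_a)\rangle\le-\beta^5\sqrt N .$$

*Proof.* Fix $a\in Y$ and write $\xi=\xi_a$. We claim that one of the following holds:

(i) $\|B\xi\|\ge\beta^2$;

(ii) at least $2\ell$ blocks $j$ contain a letter $\alpha_j\ne a_j$ with $|\xi_{j\alpha_j}|\ge\beta^2N^{-1/2}$.

Suppose that both fail, and put $\zeta:=\xi-\sigma(\xi)d_a$. Then $\|\zeta\|\ge1$, $\sigma(\zeta)=0$ and $\|B\zeta\|\le\beta^2+8\eta\le2\beta^2$. Thus each of the vectors $\zeta''$, $(s_j(\zeta))_j$ and $\Phi\zeta'$ has norm at most $2\beta^2$.

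Let $\hat\zeta$ be the part of $\zeta$ in the fewer than $2\ell$ blocks that contain a letter as in (ii). In every other block, the entries with $\alpha\neq a_j$ are at most $\beta^2N^{-1/2}$ in absolute value, and the remaining entry is at most $|s_j(\zeta)|+63\beta^2N^{-1/2}$. Hence $\|\zeta-\hat\zeta\|=O(\beta^2)$. Lemma 3.2a) now gives

$$\beta\big(1-O(\beta^2)\big)\le\|\Phi\hat\zeta'\|=O(\beta^2),$$

which is false for small $\beta$. The claim follows.

Call $\tilde a\in Y$ *close* to $a$ if $V(\tilde a,\xi_{\tilde a})$ has distance less than $\beta^3$ from $V(a,\xi)$. We show that the close words have density at most $4^{-\ell}$ in $Z$. Note that $\ell/N\ge\beta^2$.

In case (i), let $\tilde a$ differ from $a$ in at least $\ell$ blocks. Then $0\le d_a^\top d_{\tilde a}\le1-\ell/N$, so $d_a$ has distance at least $\beta$ from the line through $d_{\tilde a}$. Multiplication on the right by the projector $I-d_{\tilde a}d_{\tilde a}^\top$ shows that the matrix components of the two vectors have Frobenius distance at least $\beta\|B\xi\|\ge\beta^3$. So $\tilde a$ is not close, and (3.1) applies.

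In case (ii), take $2\ell$ of the blocks in question, with the lists $\{a_j,\alpha_j\}$. If $\tilde a_j$ is not listed, then $V(\tilde a,\xi_{\tilde a})$ vanishes at $(j,\{a_j,\alpha_j\})$. If this occurs in $\ell$ blocks, the distance is at least $\beta^2\sqrt{\ell/N}\ge\beta^3$. So (3.1) applies again.

A greedy selection now yields at least $2^{-\ell}/4^{-\ell}=2^\ell$ vectors $V(a,\xi_a)$ with pairwise distances at least $\beta^3$. By Proposition 3.1b), the minimum in the statement has expectation at most $-c_0\beta^3\sqrt{\ell\log2}\le-2\beta^5\sqrt N$. It is an $O(1)$-Lipschitz function of $\tilde w$, so Proposition 3.1a) completes the proof. □

For a unit vector $d$, consider the open cone

$$U(d):=\{x\mid\|x-(d^\top x)d\|<\tau\,d^\top x\}.$$

Its nonzero boundary points are the vectors $\kappa(d+\tau\xi)$ with $\kappa>0$, $\xi\perp d$ and $\|\xi\|=1$. The events below are defined by minima of lower semicontinuous functions over countably many compact sets, and hence are measurable.

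**Theorem 3.4.** *There are absolute constants $c,\gamma>0$ such that, for all large $n$, there is a random pair $(H,d)$ with the following properties. The symmetric matrix $H$ has an absolutely continuous law. The unit vector $d$ takes finitely many values, is nonnegative, and is supported in the coordinates $i\le n/2$. Moreover:*

*a) We always have $\|H\|\le1$ and $H[d]\le-\gamma$. Also, $H[x]\ge\gamma\|x\|^2$ for every $x\notin U(d)$ with $x_i\ge0$ for all $i\le n/2$.*

*b) Let $X\subset\mathbb R^n$ be compact, and let $F:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite somewhere. With probability at least $1-e^{-cn}$,*

$$\min_{x\in X\setminus U(d)}\big(H[x]+F(x)\big)\le\min_{x\in X}\big(\|x\|^2+F(x)\big), \tag{3.3}$$

*and no minimizer on the left is a nonzero boundary point of $U(d)$.*

*Proof.* For $w=(W,\omega)\in\mathbb G$, let $\bar\omega$ be the entrywise truncation of $\omega$ to $[-R,R]$. Define symmetric matrices $Q_w$ and $Q_{w,a}$ by

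$$Q_w[x]:=\frac{\|Bx\|^2}{\eta}+\frac{(Bx)^\top Wx}{\sqrt N}+\sum_{(j,\{\alpha,\alpha'\})\in\mathcal E}\big(R+\bar\omega_{j\{\alpha,\alpha'\}}\big)x_{j\alpha}x_{j\alpha'}+\tau^2\|x\|^2,$$

$$Q_{w,a}[x]:=Q_w[x]-\tau^2\big(1+\tau^2/2\big)(d_a^\top x)^2 .$$

Call $w$ *regular* if

$$\|W\|\le3\sqrt n,\qquad\|\omega\|\le5\sqrt n,\qquad\|\omega-\bar\omega\|\le8\sqrt n/R .$$

A standard Gaussian $w$ is regular except with negligible probability, by Proposition 3.1. For the last inequality, note that $\|\omega-\bar\omega\|$ is $1$-Lipschitz and has mean at most $7\sqrt n/R$, since $|\omega_e-\bar\omega_e|\le\omega_e^2/R$ for each $e\in\mathcal E$.

Choose independently a standard Gaussian $w$ conditioned to be regular, a uniform word $a\in Z$, and a symmetric matrix $E$ uniform in $\{\|E\|\le\eta\}$. Set

$$H:=\eta^2(Q_{w,a}+E),\qquad d:=d_a .$$

The term $E$ makes the law of $H$ absolutely continuous.

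a) Both $Q_w$ and $Q_{w,a}$ have norm $O(1/\eta)$. Hence

$$\|H\|\le1\quad\text{and}\quad\eta^2\|Q_w+E\|\le1. \tag{3.4}$$

The sum over $\mathcal E$ vanishes at $d_a$, so (3.2) gives $Q_{w,a}[d_a]\le O(\eta)-\tau^4/2$.

Now let $x\notin U(d_a)$ and $x'\ge0$. Completing the square shows that the first two terms of $Q_w[x]$ add up to at least $-O(\eta)\|x\|^2$. The sum over $\mathcal E$ is nonnegative. Since $d_a^\top x\ge0$, we also have $\|x\|^2\ge(1+\tau^2)(d_a^\top x)^2$. Therefore

$$Q_{w,a}[x]\ge\Big(\frac{\tau^4}{2(1+\tau^2)}-O(\eta)\Big)\|x\|^2 .$$

As $\eta=\tau^5$, item a) holds with $\gamma:=\eta^2\tau^4/4$.

b) Let $w$ and $w^+$ be regular, and let $x=d_a+\tau\xi$ with a unit vector $\xi\perp d_a$. Then

$$Q_{w^+}[x]-Q_w[x]=\frac{\tau}{\sqrt N}\langle w^+-w,V(a,\xi)\rangle+O(\tau^{3/2}). \tag{3.5}$$

Indeed, only the second and third terms of $Q_w$ depend on $w$. By (3.2), the second equals $\tau N^{-1/2}(B\xi)^\top Wd_a+O(\eta+\tau^2)$. The part of the third that involves $\bar\omega$ equals $\tau N^{-1/2}\langle\bar\omega,v\rangle+O(R\tau^2)$, and replacing $\bar\omega$ by $\omega$ in the inner product costs $O(\tau/R)$. Regularity also gives

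$$|\langle w,V(a,\xi)\rangle|\le\|B\xi\|\,\|W\|+\|\omega\|=O(\sqrt N). \tag{3.6}$$

Fix $E$, and put

$$\tilde F:=\eta^{-2}F+E[\cdot],\qquad\varphi(w):=\min_{x\in X}\big(Q_w[x]+\tilde F(x)\big).$$

Say that $a$ is a *passage* for $w$ if some nonzero boundary point $x_a\in X$ of $U(d_a)$ satisfies $Q_{w,a}[x_a]+\tilde F(x_a)\le\varphi(w)$. Writing $x_a=\kappa_a(d_a+\tau\xi_a)$, we then have

$$Q_w[x_a]+\tilde F(x_a)\le\varphi(w)+2\tau^2\kappa_a^2 . \tag{3.7}$$

Call $w$ *bad* if it is regular and its passages have density at least $2^{-\ell}$. We show that a standard Gaussian vector is bad with negligible probability.

Fix a bad $w$ and one point $x_a$ for each passage. Let $w^+:=\sqrt{1-t^2}\,w+t\tilde w$, where $\tilde w$ is standard Gaussian. By Lemma 3.3, except with negligible probability some passage $a$ satisfies $\langle\tilde w,V(a,\xi_a)\rangle\le-\beta^5\sqrt N$. If, in addition, $w^+$ is regular, we bound $\varphi(w^+)$ by its value at $x_a$ and use (3.5)–(3.7):

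$$\varphi(w^+)-\varphi(w)\le\kappa_a^2\tau\big(2\tau+O(\tau^{1/2})+O(t^2)-t\beta^5\big)=\kappa_a^2\tau\big(O(\beta^{12})-\beta^{11}\big)<0. \tag{3.8}$$

Only the sign of this difference will be used, so the scales $\kappa_a$ do not matter.

Let $\theta:=\sqrt{1-t^2}$, let $z_0,\dots,z_M$ be independent standard Gaussian vectors in $\mathbb G$, and put

$$w_i:=\sqrt\theta\,z_0+\sqrt{1-\theta}\,z_i,\qquad i=1,\dots,M.$$

These vectors are standard Gaussian and exchangeable. Hence the event that $\varphi(w_i)<\varphi(w_1)$ for all $i\ge2$ has probability at most $1/M$. On the other hand, for each $i\ge2$ the vector $(w_i-\theta w_1)/t$ is standard Gaussian and independent of $w_1$. By (3.8), and since $w_i$ is irregular with negligible probability, there is $c_1=c_1(\beta)>0$ such that

$$\Pr[\,w_1\text{ is bad and }\varphi(w_i)\ge\varphi(w_1)\,]\le e^{-c_1n}.$$

It follows that $\Pr[w_1\text{ is bad}]\le1/M+Me^{-c_1n}$. This is negligible for $M=\lceil e^{c_1n/2}\rceil$. Conditioning on regularity at most doubles it.

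Finally, let $w$ be regular and not bad, and let $x^*$ attain $\varphi(w)$. If $x^*\in U(d_a)\cap U(d_{\tilde a})$, then $\|d_a-d_{\tilde a}\|<2\tau$, so the two words differ in fewer than $2\tau^2N<\ell$ blocks. By (3.1), the words with $x^*\in U(d_a)$ have density at most $4^{-\ell}$.

Thus, except with probability $2^{-\ell}+4^{-\ell}$, the word $a$ is not a passage and $x^*\notin U(d_a)$. In that case,

$$\min_{X\setminus U(d_a)}\big(Q_{w,a}[\cdot]+\tilde F\big)\le Q_{w,a}[x^*]+\tilde F(x^*)\le\varphi(w).$$

Multiplying by $\eta^2$ and using (3.4), we obtain (3.3). Since $a$ is not a passage, no minimizer is a nonzero boundary point of $U(d_a)$. None of the probability bounds depends on $X$, $F$ or $E$, so the proof is complete. □

## 4 Generating False Limits

We now apply Theorem 3.4 to the subproblems of an arbitrary penalization.

**Theorem 4.1.** *There are absolute constants $c,\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$ and let Assumption 2.1 hold, in normalized coordinates. Then there is a random symmetric matrix $H$, whose law depends only on $n$, such that:*

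*a) We always have $\|H\|\le1$ and $H[d]\le-\gamma$ for some unit vector $d\in C(\bar x)$. In particular, (2.1) fails for the objective $f_H$.*

*b) For every penalization $\{P_k\}$ that satisfies Assumption 2.2 and does not depend on $H$, there are numbers $\varepsilon_k\to0$ such that, for each large $k$, with probability at least $1-e^{-cn}$ the function $f_H+P_k$ has a local minimizer with quadratic growth within distance $\varepsilon_k$ of $\bar x$.*

*Proof.* Take $(H,d)$ from Theorem 3.4. The vector $d$ is nonnegative and is supported in coordinates of weakly active constraints, so it belongs to $C(\bar x)$. This proves a).

For b), let $\mathcal H$ be the compact set of all pairs $(H,d)$ that satisfy Theorem 3.4a), with $d$ ranging over its finitely many values. We first show that there is $\delta>0$ such that

$$f_H(x)\ge\tfrac\gamma4\|x\|^2\quad\text{for all }(H,d)\in\mathcal H\text{ and }x\in\Omega\setminus U(d)\text{ with }\|x\|\le\delta. \tag{4.1}$$

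Otherwise there are violating points $x^i\to0$ and matrices $H^i\to H$, with $d$ fixed and $x^i/\|x^i\|\to y$. Then $y\in C(\bar x)\setminus U(d)$, so $H[y]\ge\gamma$. However, feasibility gives

$$\tfrac\gamma4\|x^i\|^2>f_{H^i}(x^i)+\lambda^\top h(x^i)+\mu^\top g(x^i)=\tfrac12H^i[x^i]+o(\|x^i\|^2).$$

Thus $H[y]\le\gamma/2$, a contradiction.

Let $X:=\{x\mid\|x\|\le\delta\}$, and choose $y^k\to0$ with $P_k(y^k)\to0$. We write $f_I$ and $f_0$ for the objectives given by the identity and the zero matrix. Let $\varepsilon_k$ be the supremum of $\|x\|$ over all $(H,d)\in\mathcal H$ and $x\in X\setminus U(d)$ such that

$$f_H(x)+P_k(x)\le f_I(y^k)+P_k(y^k),$$

with $\varepsilon_k:=0$ if there are none. By Definition 2.1a), any accumulation point $(H,d,x)$ of such triples as $k\to\infty$ satisfies $x\in\Omega\setminus U(d)$ and $f_H(x)\le0$. Then $x=0$ by (4.1). Hence $\varepsilon_k\to0$.

Fix a large $k$, so that $\varepsilon_k<\delta$. Apply Theorem 3.4b) to $F:=2(f_0+P_k)$, for which $H[\cdot]+F=2(f_H+P_k)$. Suppose that the event described there occurs, and let $\hat x$ minimize $f_H+P_k$ over $X\setminus U(d)$. By (3.3), $\|\hat x\|\le\varepsilon_k$. It remains to show that, almost surely, $\hat x$ is an unconstrained local minimizer with quadratic growth.

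Assume first that $\hat x\ne0$. Then $\hat x$ is an interior point of $X\setminus U(d)$. For fixed $d$, the left-hand side of (3.3) is a finite concave function $\psi(H)$ on the space of symmetric matrices. By Alexandrov's theorem [19, Theorem 13.51], it has a second-order expansion at almost every matrix, and hence almost surely at $H$. Its gradient there is the supergradient $\hat x\hat x^\top$. So there is $M>0$ such that, for all small symmetric $D$ and all $x\in X\setminus U(d)$,

$$H[x]+D[x]+F(x)\ge\psi(H+D)\ge\psi(H)+D[\hat x]-M\|D\|_F^2 .$$

For $x$ near $\hat x$, take $D:=(\hat x\hat x^\top-xx^\top)/(2M)$. This gives

$$H[x]+F(x)-\psi(H)\ge\frac{\|\hat x\hat x^\top-xx^\top\|_F^2}{4M}\ge\frac{\|x+\hat x\|^2\,\|x-\hat x\|^2}{8M},$$

which is quadratic growth at $\hat x$.

Assume now that $\hat x=0$. By (3.3), the origin minimizes $f_I+P_k$ over $X$, with finite value. So $P_k$ is not inexact, and by Assumption 2.2 it is twice differentiable at $0$. The cone $\mathbb R^n\setminus U(d)$ has convex hull $\mathbb R^n$, so the gradient of $f_H+P_k$ at $0$ vanishes. This cone also contains $x$ or $-x$ for every $x$, so the Hessian is positive semidefinite. The Hessian is $H$ plus a fixed matrix. It is therefore almost surely nonsingular, and hence positive definite. □

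The minimizer obtained in this proof is global on a fixed ball from which only the thin cone $U(d)$ has been removed.

**Corollary 4.2.** *Let $n\ge n_0$ and let Assumption 2.1 hold.*

*a) Let $T<e^{cn}$ penalizations satisfying Assumption 2.2 be given. Then there is one matrix $H$ as in Theorem 4.1a) such that $\bar x$ is a false limit of all of them for $f_H$. This happens along a common index set of upper density at least $1-Te^{-cn}$.*

*b) Let a penalization satisfying Assumption 2.2 be drawn at random, from a law that does not depend on $H$. Suppose that the event of $\bar x$ being a limit is jointly measurable in $H$ and the penalization. Then there is one matrix $H$ as in Theorem 4.1a) such that $\bar x$ is a false limit for $f_H$ with probability at least $1-e^{-cn}$.*

*Proof.* a) For each large $k$, the conclusion of Theorem 4.1b) holds for all $T$ penalizations simultaneously with probability at least $1-Te^{-cn}$. By the reverse Fatou lemma, the upper density of the set of such $k$ has expectation at least $1-Te^{-cn}>0$. Some $H$ attains at least this value.

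b) For a fixed penalization, the same lemma shows that $\bar x$ is a limit with probability at least $1-e^{-cn}$ over $H$. The claim follows from Fubini's theorem. □

Item a) also covers a method that inspects the objective and then selects one of $T$ penalizations. To avoid false limits, such a method must extract $\Omega(n)$ bits from the objective.

There is no conflict with [11, Theorem 4.2]. That result assumes that $\{\nabla f\}\cup\{\nabla h_i\}_i\cup\{\nabla g_j\}_{j\in J}$ has locally constant rank for every $J\subseteq A(\bar x)$. At a KKT point with LICQ, take $J=\{j\mid\mu_j>0\}$. Then $\nabla f$ stays in the span of $\nabla h$ and $\nabla g_J$ near $\bar x$. So $f$ is locally a function of $(h,g_J)$ that decreases in each $g_j$, and $\bar x$ is a local minimizer. That assumption thus rules out the objectives $f_H$, whatever method is used.

## 5 Excluding False Limits with $2^n$ Barriers

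We now show that exponentially many penalizations do suffice for quadratic programs over the orthant. The idea is to guess the support of a direction of negative curvature, as in copositivity tests based on principal submatrices [14]. For $J\subseteq\{1,\dots,n\}$ and $r_k\searrow0$, define

$$P_k^J(x):=-r_k\sum_{j=1}^n\log x_j+r_k^{1/4}\sum_{j\notin J}x_j\quad\text{for }x>0,$$

and $P_k^J(x):=+\infty$ otherwise. Each $\{P_k^J\}$ is a smooth penalization of $\mathbb R^n_+$.

**Theorem 5.1.** *Let $\Omega=\mathbb R^n_+$ and let $f$ be quadratic. Suppose that, for every $J$ and along some infinite index set, $\bar x$ is the limit of points at which $f+P_k^J$ has zero gradient and positive semidefinite Hessian. Then $\bar x$ is a KKT point and satisfies (2.1).*

*Proof.* Let $H:=\nabla^2f$ and $\mu:=\nabla f(\bar x)$. Along the sequence belonging to $J$, we drop the index $k$ and write $z:=x-\bar x$. With $\chi$ the indicator vector of the complement of $J$, the hypothesis reads

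$$\mu_j+(Hz)_j+r^{1/4}\chi_j=r/x_j\ \text{ for all }j,\qquad H+r\,\mathrm{Diag}(x)^{-2}\succeq0. \tag{5.1}$$

Thus $r/x_j\to\mu_j$, and $(\bar x,\mu)$ is a KKT point. Put $S:=\{j\mid\bar x_j>0\}$ and $D:=\{j\mid\bar x_j=\mu_j=0\}$. The critical cone consists of the vectors $d$ supported in $S\cup D$ with $d_D\ge0$.

Passing to the limit in (5.1) gives $H_{SS}\succeq0$. Let $u$ be supported in $S$ with $H_{SS}u_S=0$, and let $j\in D$. The Cauchy–Schwarz inequality for the matrix in (5.1) yields

$$(Hu)_j^2\le O(r)\,\big(H_{jj}+r/x_j^2\big)\to0 .$$

So the columns of $H_{SD}$ lie in the range of $H_{SS}$.

Suppose that (2.1) fails. Then $D\ne\emptyset$, and $H[d]$ takes a negative value on $\{d\in C(\bar x)\mid\sum_{j\in D}d_j=1\}$. By the range condition, minimizing over $d_S$ leaves a quadratic function of $d_D$ on a simplex. Hence the minimum is attained at some $d$, with a value $-\theta<0$. With $D_+:=\{j\in D\mid d_j>0\}$, the optimality conditions for $d$ give

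$$(Hd)_j=0\ \text{ for }j\in S,\qquad(Hd)_j=-\theta\ \text{ for }j\in D_+ .$$

Now take the sequence belonging to $J:=S\cup D_+$. Eventually $|z_j|\le x_j$ for all $j$, so the second part of (5.1) gives $H[z]\ge-nr$. Multiply the equations in (5.1) by $z_j$ and add them. Since $\mu^\top z\ge0$, we obtain $r^{1/4}\sum_{j\notin J}x_j\le2nr$. Thus $z_j=x_j=O(r^{3/4})$ for $j\notin J$.

Next multiply the same equations by $d_j$ and add them. Since $\mu^\top d=\chi^\top d=0$, we obtain

$$\sum_{j\in D_+}\Big(\theta x_j+\frac{r\,d_j}{x_j}\Big)=O(r^{3/4}).$$

Each term on the left is at least $2\sqrt{\theta d_jr}$. This is a contradiction as $r\to0$. □

**Corollary 5.2.** *Let $T(n)$ be the least size of a fixed collection of smooth penalizations of $\mathbb R^n_+$ that has no common false limit for any quadratic objective. Then*

$$e^{cn}\le T(n)\le2^n\quad\text{for all }n\ge n_0 .$$

*Proof.* The lower bound is Corollary 4.2a) with $f=0$ and $\bar x=0$. The upper bound is Theorem 5.1. □

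Our last example shows that the lower bound needs Assumption 2.2, even for continuously differentiable penalty functions.

**Example 5.3.** Let $\Omega=\mathbb R^n_+$, $f_H=\frac12H[\cdot]$ and $P_k(x)=\rho_k\|\min\{0,x\}\|^2$ with $\rho_k\to\infty$. At the origin, $P_k$ is neither inexact nor twice differentiable. The function $f_H+P_k$ is positively homogeneous of degree two, so it has no strict local minimizer other than possibly the origin. The origin is a local minimizer only if $H[d]\ge0$ for all $d\ge0$. Hence this penalization has no false limit for any $f_H$. Here, however, local optimality in the subproblem can no longer be checked from a Hessian.
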